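\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,algorithm,algpseudocode}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\allowdisplaybreaks

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\In}{\mathbb{I}}
\newcommand{\Out}{\mathbb{O}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf The Projection Complexity of Infeasibility Detection\\ over Products of Low-Dimensional Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

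\begin{abstract}
Inverse-free first-order methods decide the feasibility of a conic program to relative accuracy $1/\kappa$ using $O(\kappa)$ projections onto its cone. We determine how far this number can be reduced by matrix inverses, or by any other computation on the remaining data, when the cone is a product of arbitrarily many cones of dimension $d$. The answer is $\kappa^{1-2/d}$, up to logarithmic factors, for every fixed $d\geq 3$. The upper bound is attained by a deterministic outer-approximation method that returns an approximately feasible point or an exact separating hyperplane. The lower bound holds for all randomized methods that access the cone by projections. For three-dimensional cones the optimal number of projections is therefore about $\kappa^{1/3}$. Once $d$ is logarithmic in $\kappa$, inverse-free methods are optimal up to a constant factor.
\end{abstract}

\section{Introduction}
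We consider the conic optimization problem
\begin{equation}\label{opt: conic}
\begin{array}{ll}
\underset{z}{\mbox{minimize}} & \frac12 z^\top Pz+q^\top z\\
\mbox{subject to} & Hz-g\in\K,\enskip z\in\D,
\end{array}
\end{equation}
where $\D\subset\R^n$ is compact and convex, and
\begin{equation}\label{eqn: product}
\K=\K_1\times\cdots\times\K_\tau
\end{equation}
is a product of closed convex cones $\K_i\subseteq\R^d$. Typically $\tau$ is large and $d$ is small. Exponential and power cones have dimension three, every second-order cone constraint splits into three-dimensional ones \cite{bental2001}, and optimal control problems have a few small cones per time step. This structure is what makes projection onto $\K$ cheap.

To \emph{detect infeasibility with tolerance $\epsilon$} is to return either
\begin{equation}\label{eqn: point}
\overline z\in\D\quad\text{with}\quad \dist(H\overline z-g|\K)\leq\epsilon,
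\end{equation}
or a proof that the constraints cannot be met, namely
\begin{equation}\label{eqn: certificate}
\overline w\in\K^\circ\quad\text{with}\quad\min_{z\in\D}\ip{Hz-g}{\overline w}>0.
\end{equation}
The objective plays no role in this task. We measure its difficulty by $\kappa=\rho/\epsilon$, where $\rho$ bounds $\norm{Hz-g}$ on $\D$.

Detectors based on Douglas--Rachford splitting (DRS) alternate between a projection onto $\K$ and the solution of a linear system \cite{odonoghue2016,banjac2019,liu2019}. Yu and Topcu \cite{yu2021} asked whether the matrix inverse in these methods is necessary. They showed that the proportional-integral projected gradient method (PIPG) detects infeasibility asymptotically without it. A quantitative question remains: how many iterations does one lose by giving up the inverse?

Existing lower bounds do not answer this question. They hide information either in the matrix, which a method with access to the inverse can read, or in high-dimensional functions or sets, which \eqref{eqn: product} excludes. There is even reason to hope for an exponential gain. In decomposable convex optimization, logarithmically many oracle calls per component suffice on average if the components are queried one at a time \cite{dong2022}.

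We show that the gain is a factor $\kappa^{2/d}$, up to logarithms. Call a method \emph{direct} if it knows $H$, $g$ and $\D$, may compute anything from them, and learns about $\K$ only by projecting onto it. We prove the following.
\begin{enumerate}
\item A deterministic direct method detects infeasibility with
\[
O\big(d^3(\kappa\ln^2(d\kappa))^{1-2/d}\big)
\]
projections, for any number of factors (Theorem~\ref{thm: upper}).
\item For $d\geq3$, every randomized direct method needs $\Omega(\kappa^{1-2/d})$ projections (Theorem~\ref{thm: lower}).
\end{enumerate}
The implied constants are absolute. The second result covers DRS with any preconditioner that respects \eqref{eqn: product}, any acceleration or restart rule, and outer-approximation methods that generate their cuts by projection.

Section~\ref{sec: prelim} collects notation and earlier results. Sections~\ref{sec: method} and~\ref{sec: lower} give the upper and the lower bound. Section~\ref{sec: control} applies the upper bound to optimal control, and Section~\ref{sec: conclusions} lists open questions.

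\section{Preliminaries and related work}\label{sec: prelim}

\subsection{Notation and preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\mathbb{B}$ for the closed unit ball of $\R^d$. The $i$-th block of $x\in(\R^d)^\tau$ is $x_i$. For a closed convex set $\mathbb{S}$, the projection of $y$ onto $\mathbb{S}$ is $\pi_{\mathbb{S}}[y]$, and $\dist(y|\mathbb{S})=\norm{y-\pi_{\mathbb{S}}[y]}$. The polar of a cone $\K$ is $\K^\circ=\{w\,|\,\ip{w}{x}\leq0\ \forall x\in\K\}$.

\begin{lemma}\cite[Thm.~6.30]{bauschke2017}\label{lem: Moreau}
For a nonempty closed convex cone $\K$ and any $y$, the vectors $\pi_\K[y]$ and $\pi_{\K^\circ}[y]$ are orthogonal and sum to $y$.
\end{lemma}

One projection therefore gives both vectors, and
\begin{equation}\label{eqn: dist}
\dist(y|\K)=\norm{\pi_{\K^\circ}[y]}=\max_{w\in\K^\circ,\ \norm{w}\leq1}\ip{y}{w}.
\end{equation}
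In particular, $\dist(\cdot|\K)$ is subadditive and positively homogeneous.

\begin{lemma}\cite[Sec.~5]{lovasz2007}\label{lem: logconcave}
Let $Y$ be a nonconstant affine function of a random vector with a log-concave density. Then $\Pr(Y\geq\E Y)\geq1/e$. If $Y$ has variance one, then its density is at most one.
\end{lemma}

A set is \emph{$\delta$-separated} if its points have pairwise distances at least $\delta$. Comparing volumes shows that a $\delta$-separated subset of $r\mathbb{B}$ has at most $(1+2r/\delta)^d$ points, and that a maximal one has at least $(r/\delta)^d$ points.

\subsection{Existing complexity bounds}\label{subsec: related}

\subsubsection{Inverse-free methods}
These methods access $H$ through products with $H$ and $H^\top$, and access $\D$ and $\K$ through projections. Their infeasibility certificates are studied in \cite{yu2021,applegate2024,jiang2023}, and accelerated rates for general fixed-point iterations are given in \cite{park2023}.

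Suppose that $\D$ lies in the ball of radius $R$ about the origin. With the objective removed and $z$ suitably scaled, the averaged iterates of PIPG have primal-dual gap $O(\norm{H}R/j)$ after $j$ iterations \cite{yu2021conic,chambolle2011}. By \eqref{eqn: dist}, the gap over dual vectors of norm at most one equals
\[
\dist(H\overline z-g|\K)-\min_{z\in\D}\ip{Hz-g}{\overline w}.
\]
Hence $O(\norm{H}R/\epsilon)$ iterations give \eqref{eqn: point} or \eqref{eqn: certificate}. In high dimension, deterministic inverse-free methods need this many products to find a point \eqref{eqn: point}, even when $\K=\{0\}$ \cite{nemirovsky1992}; see also \cite{ouyang2021}. Fewer products suffice when the singular values of $H$ decay and computations with the other data are free \cite{karmarkar2025}. We study the opposite accounting, in which $H$ is free and the cone is not.

\subsubsection{Direct methods}
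Lower bounds for proximal oracles are known for components of high dimension \cite{woodworth2016}. For low-dimensional components, the closest result is that of Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong2022}. They minimize a sum of Lipschitz convex functions of $d_i$ variables each, using a total number of subgradient calls that is nearly linear in $\sum_i d_i$ and logarithmic in the accuracy. Their calls are sequential. A projection onto \eqref{eqn: product} queries all factors at once, and we count such rounds.

Polyhedral outer approximation is a standard direct approach to conic constraints \cite{coey2020}. Since a pointed cone in $\R^d$ has a base of dimension $d-1$, classical approximation theory \cite{dudley1974} suggests learning every factor to full accuracy with about $\kappa^{(d-2)/2}$ cuts. The better of this and PIPG has exponent $\frac12$ for $d=3$ and exponent $1$ for $d\geq4$. The optimal exponent $1-\frac2d$ is smaller in every dimension $d\geq3$.

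\section{Averaged outer-approximation method}\label{sec: method}

We work under the following assumption. Factors of dimension less than $d$ can be padded with zeros.

\begin{assumption}\label{asp: problem}
The cone $\K$ has the form \eqref{eqn: product} with $d\geq2$. The set $\D$ is nonempty, compact and convex, $\norm{Hz-g}\leq\rho$ for all $z\in\D$, and $\kappa=\rho/\epsilon\geq2$.
\end{assumption}

Algorithm~\ref{alg: main} takes a coarse accuracy $\eta\in(0,1]$ and an iteration count $N$, which is a power of two. It uses the constants
\begin{equation}\label{eqn: constants}
\sigma=\frac{\eta}{2N},\qquad\gamma=\frac1{128d}.
\end{equation}
For each factor it keeps polyhedral cones $\In_i\subseteq\K_i\subseteq\Out_i$, whose discrepancy is
\begin{equation}\label{eqn: Delta}
\Delta_i=\max\{\ip{x}{w}\,|\,x\in\Out_i\cap\mathbb{B},\ w\in\In_i^\circ\cap\mathbb{B}\}.
\end{equation}
All steps indexed by $i$ run simultaneously, so one query for every factor costs one projection onto $\K$.

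\begin{algorithm}[!ht]
\caption{Averaged outer approximation}\label{alg: main}
\begin{algorithmic}[1]
\Require $\eta$, $N$
\State $\In_i=\{0\}$ and $\Out_i=\R^d$ for all $i$
\For{each $i$, as long as $\Delta_i>\eta$}\label{line: learn start}
\State $y=x+w$, where $(x,w)$ attains \eqref{eqn: Delta}
\State add the generator $\pi_{\K_i}[y]$ to $\In_i$
\State add the constraint $\ip{\pi_{\K_i^\circ}[y]}{\cdot}\leq0$ to $\Out_i$
\EndFor\label{line: learn end}
\State $\W_i=\{w\in\mathbb{B}\,|\,\dist(w|\In_i^\circ)\leq\sigma\}$, $s_i=0$, $\beta_i=0$
\For{$j=1,\ldots,N$}
\For{each $i$}
\State let $\mu_i,\Sigma_i$ be the mean and covariance of the density proportional to $e^{\ip{s_i}{w}}$ on $\W_i$\label{line: density}
\For{$y=\mu_i\pm\frac16(\text{a column of }\Sigma_i^{1/2})$}\label{line: tests}
\State add $\ip{\pi_{\K_i^\circ}[y]}{\cdot}\leq0$ to $\Out_i$
\State add $\ip{\pi_{\K_i}[y]}{\cdot}\leq\sigma\norm{\pi_{\K_i}[y]}$ to $\W_i$\label{line: cut W}
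\EndFor
\EndFor
\State let $z^j$ minimize $\norm{Hz-g}$ subject to $z\in\D$ and $Hz-g\in\Out_1\times\cdots\times\Out_\tau$\label{line: master}
\State if there is no such point, \Return a vector \eqref{eqn: certificate}\label{line: certificate}
\State $x^j=Hz^j-g$
\For{each $i$ with $x^j_i\neq0$}
\If{$\lVert x^j_i\rVert>\beta_i$}
\State $\beta_i=2\lVert x^j_i\rVert$, $s_i=0$ \Comment{reset}
\Else
\State $s_i=s_i+\gamma x^j_i/(\eta\beta_i)$
\EndIf
\EndFor
\EndFor
\State \Return $\overline z=\frac1N\sum_{j=1}^Nz^j$
\end{algorithmic}
\end{algorithm}

Lines~\ref{line: learn start}--\ref{line: learn end} are a conic version of sandwich approximation \cite{dudley1974,rote1992}. The main loop combines minimum-norm outer approximation \cite{combettes2000} with an exponential potential in each factor. The potential is used both for approachability, in the sense of Blackwell \cite{blackwell1956}, and for centroid cuts as in \cite{bertsimas2004}.

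We first bound the cost of learning the factors to the coarse accuracy.

\begin{lemma}\label{lem: learn}
Lines~\ref{line: learn start}--\ref{line: learn end} use at most $2\cdot17^d\eta^{-(d-2)/2}$ projections, and none if $\eta=1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app: learn}.
\end{proof}

After these lines, each $x^j_i$ is within $\eta\lVert x^j_i\rVert$ of $\K_i$. The next lemma is the key estimate. It shows that the $2d$ cuts added in each iteration keep these errors from accumulating.

\begin{lemma}\label{lem: block}
If Algorithm~\ref{alg: main} completes $N$ iterations, then for every $i$,
\[
\dist\Big(\sum_{j=1}^Nx^j_i\,\Big|\,\K_i\Big)\leq1600\,d^2\eta\ln(1/\sigma)\max_{j}\lVert x^j_i\rVert.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app: block}.
\end{proof}

Different factors may attain this maximum at different iterations, which could cost a factor $\sqrt N$. The minimum-norm rule in line~\ref{line: master} prevents this.

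\begin{lemma}\label{lem: maximal}
If Assumption~\ref{asp: problem} holds and Algorithm~\ref{alg: main} completes $N$ iterations, then
\[
\Big(\sum_{i=1}^\tau\max_j\lVert x^j_i\rVert^2\Big)^{1/2}\leq\rho\log_2(2N).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app: maximal}.
\end{proof}

These three lemmas give our first main result.

\begin{theorem}\label{thm: upper}
Suppose that Assumption~\ref{asp: problem} holds. Let
\[
\Lambda=\kappa\ln^2(d\kappa),\qquad \eta=\min\{1,289\Lambda^{-2/d}\},
\]
and let $N$ be the least power of two with $N\geq Cd^2\eta\Lambda$, where $C=10^7$. Then Algorithm~\ref{alg: main} returns \eqref{eqn: point} or \eqref{eqn: certificate} after $O(d^3\Lambda^{1-2/d})$ projections onto $\K$.
\end{theorem}

\begin{proof}
Suppose that the algorithm stops in line~\ref{line: certificate}. Then the compact convex set $H\D-g$ is disjoint from the closed convex cone $\Out=\prod_i\Out_i$. Strict separation gives a vector $\overline w\in\Out^\circ\subseteq\K^\circ$ satisfying \eqref{eqn: certificate}, and finding it needs no further projection.

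Otherwise, Lemmas~\ref{lem: block} and~\ref{lem: maximal} give
\[
\dist(H\overline z-g|\K)\leq\frac{1600\,d^2\eta\rho}{N}\ln\frac{2N}{\eta}\,\log_2(2N).
\]
Since $\eta\Lambda\geq1$, we have $N\leq2Cd^2\eta\Lambda$. Hence $2N\leq2N/\eta\leq4C(d\kappa)^4$. Using $\ln(d\kappa)\geq1$, we obtain
\[
\dist(H\overline z-g|\K)\leq\frac{1600\,(4+\ln(4C))^2}{C\ln2}\,\epsilon\leq\epsilon.
\]
By Lemma~\ref{lem: learn}, the first loop uses at most $578\Lambda^{1-2/d}$ projections. The main loop uses at most $2dN\leq1156\,Cd^3\Lambda^{1-2/d}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm: upper} counts projections, not arithmetic operations. Each iteration computes moments in dimension $d$ and solves one convex program, which is a quadratic program when $\D$ is a polytope. We have not optimized the constants.
\end{remark}

\section{A matching lower bound}\label{sec: lower}

Fix $d\geq3$ and an integer $T\geq1$. We construct a random instance that $T$ projections cannot decide. Its factors are arranged in layers, and the contents of the earlier layers determine where to look in the next one, as in pointer chasing \cite{nisan1993}.

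The obstacle is convexity. A mixture of wrong pointers lies deep inside a factor and masks violations there. In a naive chain, this costs a constant factor of the infeasibility margin per layer, which permits only logarithmically many layers. We avoid the loss by spreading each table entry over many factors, in such a way that two entries share at most one storage site. An error-correcting code makes every wrong entry violate many factors. The same code keeps a partially read entry secret.

Let $L=8T$, let $M$ be the power of two with $128T\leq M<256T$, and set
\begin{equation}\label{eqn: theta}
\theta=M^{-1/(d-2)},\qquad\delta=\theta^2/9.
\end{equation}
Let $k$ be the least power of two such that
\begin{equation}\label{eqn: k}
k\geq\max\{M,\ 128L/\delta,\ 4+4L\log_2(kM)\}.
\end{equation}
Then $k=O(T^3)$. Let $\F$ be the field with $k$ elements, and let $\mathbb{U}\subseteq\F$ be an additive subgroup of size $M$. We call the elements of the additive group $\mathbb{A}=\F\times\mathbb{U}$ \emph{addresses}.

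\subsection{Cones that store many bits and reveal one}
Choose a $\theta$-separated family of unit vectors $v_u\in\R^{d-1}$, $u\in\mathbb{U}$. One is obtained by lifting a $\theta$-separated subset of the unit ball of $\R^{d-2}$ to a hemisphere. Define
\[
\mathbb{Q}=\{(t,y)\in\R\times\R^{d-1}\,|\,\norm{y}\leq t\},\quad n_u=(\delta-1,v_u),
\]
and, for $V\subseteq\mathbb{U}$,
\[
\mathbb{Q}(V)=\{x\in\mathbb{Q}\,|\,\ip{n_u}{x}\leq0\ \ \forall u\in V\}.
\]

\begin{lemma}\label{lem: local}
If $u\notin V$, then $(1,v_u)\in\mathbb{Q}(V)$. Further, for each $y\in\R^d$ there is $u(y)\in\mathbb{U}$ such that $\pi_{\mathbb{Q}(V)}[y]$ depends on $V$ only through whether $u(y)\in V$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app: gadgets}.
\end{proof}

\subsection{The random instance}
We use the following standard form of secret sharing by random linear codes \cite{chen2007}. The coordinates $c[j]$ of a word $c\in\F_2^k$ are indexed by $j\in\F$.

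\begin{lemma}\label{lem: code}
There are a linear code $\mathcal{C}\subseteq\F_2^k$ and a map
\[
\phi=(\phi_0,\phi_1,\ldots,\phi_L):\mathcal{C}\to\F_2\times\mathbb{A}^L
\]
with the following properties.
\begin{enumerate}
\item Distinct codewords differ in more than $k/32$ coordinates.
\item If $c$ is uniform on $\mathcal{C}$, then $\phi(c)$ is uniform on $\F_2\times\mathbb{A}^L$, even conditionally on the values of any $k/32$ or fewer coordinates of $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app: gadgets}.
\end{proof}

The factors are indexed by
\[
(\ell,j,p,b)\in\{1,\ldots,L\}\times\F\times\F\times\F_2,
\]
where $\ell$ is the \emph{layer}. Thus $\tau=2Lk^2=O(T^7)$.

\emph{The known data.} A \emph{claim} is a sequence $c=(c_1,\ldots,c_L)\in\mathcal{C}^L$. Its addresses and its final bit are
\begin{equation}\label{eqn: address}
a_\ell(c)=\sum_{r<\ell}\phi_\ell(c_r),\qquad\chi(c)=\sum_{r=1}^L\phi_0(c_r).
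\end{equation}
We define a vector $x(c)\in(\R^d)^\tau$ as follows. For each layer $\ell$, write $a_\ell(c)=(f,u)$ and put $(1,v_u)$ in the $k$ blocks
\begin{equation}\label{eqn: active}
(\ell,\ j,\ f+ju,\ c_\ell[j]),\qquad j\in\F.
\end{equation}
All other blocks are zero, so $\norm{x(c)}^2=2Lk$. Set
\begin{equation}\label{eqn: known}
\begin{gathered}
H=I,\quad g=0,\quad\rho=\sqrt{2Lk},\\
\D=\operatorname{conv}\{x(c)\,|\,c\in\mathcal{C}^L,\ \chi(c)=0\}.
\end{gathered}
\end{equation}

\emph{The hidden cone.} For each layer $\ell$ and address $a$, draw a uniform codeword $h_{\ell,a}\in\mathcal{C}$, independently of the others. The factor with index $(\ell,j,p,b)$ is $\mathbb{Q}(V)$, where
\begin{equation}\label{eqn: hidden}
V=\{u\in\mathbb{U}\,|\,h_{\ell,(p-ju,\,u)}[j]\neq b\}.
\end{equation}
The \emph{true claim} $c^\star$ is defined recursively by $a^\star_\ell=a_\ell(c^\star)$ and $c_\ell^\star=h_{\ell,a^\star_\ell}$. The next two propositions show that its final bit decides feasibility and is hard to find.

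\begin{proposition}\label{prop: margin}
If $\chi(c^\star)=0$, then $\D\cap\K\neq\emptyset$. If $\chi(c^\star)=1$, then $\dist(z|\K)\geq\rho\delta/(128L)$ for all $z\in\D$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app: margin}.
\end{proof}

\begin{proposition}\label{prop: rounds}
A direct method that uses at most $T$ projections onto $\K$ outputs $\chi(c^\star)$ with probability at most $5/8$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app: rounds}.
\end{proof}

We can now state our second main result.

\begin{theorem}\label{thm: lower}
Let $d\geq3$, $\rho,\epsilon>0$ and $\kappa=\rho/\epsilon$. Let $T$ be an integer with
\[
1\leq T\leq\tfrac1{256}(\kappa/36)^{1-2/d}.
\]
There are $H$, $g$, $\D$ and a finite family of cones \eqref{eqn: product} with $\tau=O(T^7)$, all satisfying Assumption~\ref{asp: problem}, such that the following hold.
\begin{enumerate}
\item For each cone in the family, either \eqref{opt: conic} is feasible, or $\dist(Hz-g|\K)>\epsilon$ for all $z\in\D$.
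\item Every randomized direct method that uses at most $T$ projections identifies the correct alternative with probability at most $5/8$ on some cone in the family.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale the set $\D$ in \eqref{eqn: known} to the given $\rho$. Since $L=8T$ and $M<256T$,
\[
\frac{\delta}{128L}>\frac1{36\,(256T)^{d/(d-2)}}\geq\frac1\kappa.
\]
The first statement now follows from Proposition~\ref{prop: margin}. The second follows from Proposition~\ref{prop: rounds} by averaging over the cone.
\end{proof}

Either output \eqref{eqn: point} or \eqref{eqn: certificate} identifies the alternative, so Theorem~\ref{thm: lower} applies to infeasibility detection. It has three further consequences.

First, the two theorems determine what the matrix inverse can save. Consider problems with $\norm{g}\leq\norm{H}R$, and take $\rho=2\norm{H}R$. The instance \eqref{eqn: known} is of this kind, up to a factor of two in $\rho$. Deterministic inverse-free methods need $\Theta(\kappa)$ iterations by Section~\ref{subsec: related}. For fixed $d$, unrestricted computation with $H$ and $\D$ divides this number by $\kappa^{2/d}$, up to logarithms. If $d\geq\log_2\kappa$, then $\kappa^{2/d}\leq4$, and averaged PIPG is within a constant factor of every direct method.

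Second, take $d=3$ and $\kappa=36(256T)^3$. Then $\Omega(\tau^{1/7})$ projections are needed, although $\kappa$ is polynomial in $\tau$. So no direct method has a projection count that is polylogarithmic in $\tau$ and $\kappa$, in contrast with the per-component count for sequential queries in \cite{dong2022}.

Third, the proof of Lemma~\ref{lem: local} applies without change to minimizing any strictly convex coercive function over a factor. Hence Theorem~\ref{thm: lower} also holds when the method chooses a new metric or proximal function for every factor at every iteration.

\begin{remark}
The polytope in \eqref{eqn: known} is given by exponentially many points, but the method receives it for free. Equivalently, one can take $\D$ to be a simplex and let the columns of $H$ be those points. The restriction on access to $\K$ is essential. For instance, a factor known to be a second-order cone has lifted polyhedral approximations of logarithmic size \cite{bental2001}.
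\end{remark}

\section{Applications in constrained optimal control}\label{sec: control}

The quadrotor problems in \cite{yu2021} have linear dynamics, three-dimensional cone constraints, and norm bounds on three-dimensional vectors. One auxiliary variable splits each norm bound into two three-dimensional cone constraints. We place these cones in $\K$. We place the dynamics, the linear inequalities and a bounding box in $\D$. Then $d=3$, and line~\ref{line: master} is a quadratic program. Theorem~\ref{thm: upper} still applies if the circular thrust and approach cones are replaced by arbitrary convex cones that are available only through projections.

\subsection{Minimum-time landing}
Suppose that landing is impossible at step $0$ and possible by step $J\geq2$. Bisect on the landing step, calling Algorithm~\ref{alg: main} at each trial value. The result is a step $i$ with a trajectory that satisfies the dynamics exactly and the cone constraints within $\epsilon$. Landing by step $i-1$ is provably impossible. The total number of projections is
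\[
O\big(\kappa^{1/3}(\ln\kappa)^{2/3}\ln J\big).
\]

\subsection{Mixed-integer path planning}
A binary variable can be fixed once the relaxation with the opposite value is shown to be infeasible \cite{yu2021}. Each such test takes $O(\kappa^{1/3}(\ln\kappa)^{2/3})$ projections. It succeeds whenever every point of the corresponding set $\D$ violates the cone constraints by more than $\epsilon$. Since \eqref{eqn: certificate} is an exact proof, no feasible assignment is discarded. In both applications only $\D$ changes between tests, so lines~\ref{line: learn start}--\ref{line: learn end} run once.

\section{Conclusions}\label{sec: conclusions}
Infeasibility detection over products of $d$-dimensional cones takes $\kappa^{1-2/d}$ projections, up to logarithms, when all other computation is free. Randomization does not improve the exponent.

Several questions remain. For fixed $d$, our bounds differ by a factor $(\ln\kappa)^{2-4/d}$. The hard instances couple their factors globally, and we do not know the optimal exponent when the coupling is banded, as it is in optimal control with a fixed state dimension. We also do not know whether a constant number of linear solves per iteration can replace line~\ref{line: master}.

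\appendices

\section{Proof of Lemma~\ref{lem: learn}}\label{app: learn}
\begin{proof}
Fix a factor and drop its index. Since $\Delta\leq1$, no query is made when $\eta=1$.

Consider a query $y=x+w$ with $\ip{x}{w}=\Delta>\eta$. By homogeneity, $\norm{x}=\norm{w}=1$. Write $a=\pi_\K[y]$ and $b=\pi_{\K^\circ}[y]$, and let $a',b'$ be the corresponding vectors of an earlier query. Then $\ip{x}{b'}\leq0$, $\ip{a'}{w}\leq0$ and $\ip{a'}{b'}=0$. For all $\alpha',\beta'\geq0$ it follows that
\begin{equation}\label{eqn: far}
\norm{y-\alpha'a'-\beta'b'}^2\geq4\ip{x-\alpha'a'}{w-\beta'b'}\geq4\Delta.
\end{equation}
In particular, the queries with $\Delta>\frac12$ form a $\sqrt2$-separated subset of $2\mathbb{B}$. There are at most $4^d$ of them.

Now consider a query with $\Delta\leq\frac12$. By \eqref{eqn: dist}, $\dist(x|\In)\leq\Delta$. Since $\pi_\In[x]\in\K\cap\mathbb{B}$, applying \eqref{eqn: dist} to $\K^\circ$ gives
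\[
\norm{a}\geq\ip{y}{\pi_\In[x]}\geq\ip{y}{x}-2\Delta=1-\Delta\geq\tfrac12.
\]
The same argument with $\pi_{\Out^\circ}[w]$ gives $\norm{b}\geq\frac12$. To this query we attach the points
\[
\alpha a+\beta b,\qquad\alpha,\beta\in[1,2]\cap(1+\sqrt\eta\,\mathbb{Z}).
\]
There are at least $1/\eta$ of them. They lie in $4\mathbb{B}$ and are $\frac12\sqrt\eta$-separated, because $a$ and $b$ are orthogonal.

Let $\alpha'a'+\beta'b'$ be a point attached to an earlier query. Put $p=\alpha a-\alpha'a'$ and $r=\beta b-\beta'b'$. Polarity and orthogonality give $\ip{p}{r}\geq0$. Since $\alpha,\beta\geq1$,
\[
\norm{p+r}\geq\norm{\tfrac{p}{\alpha}+\tfrac{r}{\beta}}
=\norm{y-\tfrac{\alpha'}{\alpha}a'-\tfrac{\beta'}{\beta}b'}\geq2\sqrt\eta,
\]
where the last step uses \eqref{eqn: far}. Thus all attached points together are $\frac12\sqrt\eta$-separated, and there are at most $(17/\sqrt\eta)^d$ of them. The number of queries with $\Delta\leq\frac12$ is therefore at most $17^d\eta^{-(d-2)/2}$. Adding $4^d$ completes the proof.
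\end{proof}

\section{Proof of Lemma~\ref{lem: block}}\label{app: block}
\begin{proof}
Fix a factor and drop its index. The convex set $\W$ always satisfies
\begin{equation}\label{eqn: W contains}
\W\supseteq\{w\in\mathbb{B}\,|\,\dist(w|\K^\circ)\leq\sigma\}.
\end{equation}
This holds initially because $\K^\circ\subseteq\In^\circ$. Line~\ref{line: cut W} preserves it because $\pi_\K[y]\in\K$. In particular, $\W\supseteq\sigma\mathbb{B}$, so the density in line~\ref{line: density} is well defined.

Throughout the main loop we have $\Delta\leq\eta$. Hence, for $x\in\Out$ and $w\in\W$,
\begin{equation}\label{eqn: width}
\ip{x}{w}\leq\ip{x}{\pi_{\In^\circ}[w]}+\sigma\norm{x}\leq(\eta+\sigma)\norm{x}.
\end{equation}

We will show that the potential
\[
Z=\frac1{\operatorname{vol}\mathbb{B}}\int_\W e^{\ip{s}{w}}\,dw
\]
is at most $2$ after every iteration. Initially and after each reset, $Z\leq1$.

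Consider an iteration without a reset, and let $\xi$ be the increment of $s$. If $\xi=0$, then $Z$ does not increase, so assume $\xi\neq0$. The vector $\xi$ lies in the updated cone $\Out$, and $\norm{\xi}\leq\gamma/\eta$. Let $w$ be random with the density in line~\ref{line: density}, let $\W^+$ be the updated set, and put
\[
Y=\ip{\xi}{w}-\sigma\norm{\xi}.
\]
By \eqref{eqn: width}, $Y\leq\gamma$. The iteration multiplies $Z$ by
\[
e^{\sigma\norm{\xi}}\,\E[e^Y\mathbf{1}_{\W^+}(w)].
\]
We claim that this expectation is at most one.

\emph{Case 1: some query $y$ in line~\ref{line: tests} has $\norm{\pi_\K[y]}>\sigma$.} Let $\nu=\pi_\K[y]/\norm{\pi_\K[y]}$. Then
\[
\sigma<\ip{\nu}{y}\leq\ip{\nu}{\mu}+\tfrac16\lVert\Sigma^{1/2}\nu\rVert.
\]
So line~\ref{line: cut W} removes every $w$ for which $\ip{\nu}{w}$ exceeds its mean by at least one sixth of its standard deviation. By Lemma~\ref{lem: logconcave}, this event has probability at least $\frac1e-\frac16>\frac15$. The expectation is thus at most $\frac45e^\gamma\leq1$.

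\emph{Case 2: all $2d$ queries have $\norm{\pi_\K[y]}\leq\sigma$.} Since $\xi\in\Out$, each query satisfies
\[
\ip{\xi}{y}=\ip{\xi}{\pi_{\K^\circ}[y]}+\ip{\xi}{\pi_\K[y]}\leq\sigma\norm{\xi}.
\]
Maximizing over the queries gives
\[
m\coloneqq-\E Y\geq\tfrac16\lVert\Sigma^{1/2}\xi\rVert_\infty\geq\frac{\sqrt{\operatorname{Var}Y}}{6\sqrt d}.
\]
Hence $\E Y^2\leq37dm^2$. If $m\leq1/(37d)$, we use $e^t\leq1+t+t^2$ for $t\leq1$ to obtain
\[
\E e^Y\leq1-m+37dm^2\leq1.
\]
If $m>1/(37d)$, we use $\Pr(Y\leq-m)\geq1/e$, which is Lemma~\ref{lem: logconcave} applied to $-Y$. This gives
\[
\E e^Y\leq e^\gamma-\frac{1-e^{-m}}{e}\leq1+\frac1{120d}-\frac1{110d}\leq1.
\]

The claim follows. An iteration without a reset therefore multiplies $Z$ by at most $e^{\sigma\gamma/\eta}=e^{\gamma/(2N)}$. So $Z\leq e^{\gamma/2}\leq2$ throughout.

Next, let $w^\star\in\K^\circ\cap\mathbb{B}$. By \eqref{eqn: W contains}, $\W$ contains the ball of radius $\sigma$ centered at $(1-\sigma)w^\star$. Jensen's inequality on this ball gives
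\[
2\geq Z\geq\sigma^de^{(1-\sigma)\ip{s}{w^\star}}.
\]
Using \eqref{eqn: dist}, $\sigma\leq\frac12$ and $d\geq2$, we conclude that
\begin{equation}\label{eqn: s bound}
\dist(s|\K)\leq3d\ln(1/\sigma)
\end{equation}
after every iteration.

Finally, divide the iterations into periods, each beginning with a reset. The iterates before the first reset are zero. Consider a period with scale $\beta$. Its first iterate lies in $\Out$ and has norm $\beta/2$, so it is within $\eta\beta/2$ of $\K$. Its other iterates sum to $\eta\beta s/\gamma$, where $s$ is the value at the end of the period. By \eqref{eqn: s bound}, the sum over the period is within
\[
\eta\beta\big(\tfrac12+384d^2\ln(1/\sigma)\big)\leq400d^2\eta\beta\ln(1/\sigma)
\]
of $\K$. The scale more than doubles at each reset and never exceeds $2\max_j\lVert x^j\rVert$. So the scales sum to at most $4\max_j\lVert x^j\rVert$. Subadditivity of $\dist(\cdot|\K)$ completes the proof.
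\end{proof}

\section{Proof of Lemma~\ref{lem: maximal}}\label{app: maximal}
We use the dyadic argument behind the Rademacher--Menshov inequality.
\begin{proof}
The vectors $x^j$ are the minimum-norm points of a decreasing sequence of convex sets. Hence $\ip{x^j}{x^l-x^j}\geq0$ for $l\geq j$. With $x^0=0$, this gives
\begin{equation}\label{eqn: increments}
\lVert x^l-x^j\rVert^2\leq\lVert x^l\rVert^2-\lVert x^j\rVert^2,\quad0\leq j\leq l\leq N.
\end{equation}
For $r=0,\ldots,\log_2N$, define
\[
A_{i,r}=\Big(\sum_{l=1}^{N/2^r}\big\lVert x_i^{l2^r}-x_i^{(l-1)2^r}\big\rVert^2\Big)^{1/2}.
\]
Summing \eqref{eqn: increments} gives $\sum_iA_{i,r}^2\leq\rho^2$ for each $r$. Every interval $(0,j]$ is a disjoint union of dyadic intervals of distinct lengths, so $\max_j\lVert x^j_i\rVert\leq\sum_rA_{i,r}$. The triangle inequality in $\R^\tau$ completes the proof.
\end{proof}

\section{Proofs of Lemmas~\ref{lem: local} and~\ref{lem: code}}\label{app: gadgets}
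\begin{proof}[Proof of Lemma~\ref{lem: local}]
If $(1,v)\in\mathbb{Q}$ and $\ip{n_u}{(1,v)}\geq0$, then $\norm{v-v_u}^2\leq2\delta$. Since $2\sqrt{2\delta}<\theta$, we obtain the following fact:
\begin{equation}\label{eqn: one cap}
\begin{gathered}
\text{each nonzero }x\in\mathbb{Q}\text{ satisfies }\ip{n_u}{x}\geq0\\
\text{for at most one }u\in\mathbb{U}.
\end{gathered}
\end{equation}
As $\ip{n_u}{(1,v_u)}=\delta>0$, the first statement follows.

Let $x=\pi_{\mathbb{Q}}[y]$. If $x\in\mathbb{Q}(\mathbb{U})$, then $x$ is the projection onto every $\mathbb{Q}(V)$, and $u(y)$ may be chosen arbitrarily. Otherwise, let $u=u(y)$ be the unique index with $\ip{n_u}{x}>0$.

If $u\notin V$, then $x\in\mathbb{Q}(V)$, so the projection is $x$. If $u\in V$, let $x'=\pi_{\mathbb{Q}(\{u\})}[y]$. We must have $\ip{n_u}{x'}=0$. Otherwise $x'$ would be a local, hence global, minimizer of the distance to $y$ over $\mathbb{Q}$, and so would equal $x$. By \eqref{eqn: one cap}, or because $x'=0$, the point $x'$ satisfies all the other constraints. Hence it is the projection onto $\mathbb{Q}(V)$.
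\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: code}]
Let $G=[G_0\ G_1]$, where $G_0$ and $G_1$ are independent uniformly random $k\times\frac k4$ matrices over $\F_2$. Call a word \emph{light} if it has at most $k/32$ nonzero coordinates. The binary entropy of $1/32$ is less than $0.21$, so there are at most $2^{0.21k}$ light words.

The probability that $G$ maps some nonzero vector to a light word is at most $2^{k/2+0.21k-k}$. The probability that some nonzero light word is orthogonal to all columns of $G_0$ is at most $2^{0.21k-k/4}$. Since $k\geq128$, these bounds sum to less than one. Fix $G$ for which neither event occurs.

Then $G$ is injective, and its range $\mathcal{C}$ has the first property. Each codeword is uniquely of the form $c=G_0r_0+G_1r_1$. Let $\phi(c)$ be the image of $r_1$ under a fixed linear surjection $\F_2^{k/4}\to\F_2\times\mathbb{A}^L$, which exists by \eqref{eqn: k}.

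Any $k/32$ or fewer rows of $G_0$ are linearly independent. So the corresponding coordinates of a uniform codeword are uniform conditionally on $r_1$, and hence independent of $r_1$. This proves the second property.
\end{proof}

\section{Proof of Proposition~\ref{prop: margin}}\label{app: margin}
\begin{proof}
Write $a_\ell^\star=(f_\ell,u_\ell)$. By \eqref{eqn: hidden}, the set $V$ of the factor $(\ell,j,f_\ell+ju_\ell,b)$ contains $u_\ell$ exactly when $b\neq c_\ell^\star[j]$. Hence $x(c^\star)\in\K$ by \eqref{eqn: active} and Lemma~\ref{lem: local}. If $\chi(c^\star)=0$, this point also lies in $\D$.

Suppose that $\chi(c^\star)=1$. Let $w$ equal $n_{u_\ell}$ in the blocks
\[
(\ell,\ j,\ f_\ell+ju_\ell,\ 1+c^\star_\ell[j]),\qquad1\leq\ell\leq L,\enskip j\in\F,
\]
and zero elsewhere. Then $w\in\K^\circ$ and $\norm{w}\leq\sqrt{2Lk}=\rho$.

Let $c$ be a claim with $\chi(c)=0$, so that $c\neq c^\star$. We bound the contribution of each layer to $\ip{w}{x(c)}$.
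\begin{itemize}
\item If $a_\ell(c)=a^\star_\ell$, the contribution is $\delta$ times the number of coordinates in which $c_\ell$ and $c_\ell^\star$ differ.
\item If $a_\ell(c)=(f,u)\neq a^\star_\ell$, the equation $f+ju=f_\ell+ju_\ell$ has at most one solution $j\in\F$. So at most one block contributes, and its contribution $\delta-1+\ip{v_{u_\ell}}{v_u}$ is at least $-2$.
\end{itemize}
At the first layer with $c_\ell\neq c_\ell^\star$, the addresses agree by \eqref{eqn: address}. By Lemma~\ref{lem: code}, this layer contributes at least $\delta k/32$. Using \eqref{eqn: k}, we obtain
\[
\ip{w}{x(c)}\geq\frac{\delta k}{32}-2L\geq\frac{\delta k}{64}.
\]
This inequality extends to every $z\in\D$ by linearity. Then \eqref{eqn: dist} gives
\[
\dist(z|\K)\geq\frac{\delta k}{64\rho}=\frac{\rho\delta}{128L}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop: rounds}}\label{app: rounds}
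\begin{proof}
By conditioning on the method's random choices, we may assume that it is deterministic and uses exactly $T$ projections.

By Lemma~\ref{lem: local} and \eqref{eqn: hidden}, a projection can be computed by reading one bit $h_{\ell,a}[j]$ per factor. The positions of these bits depend only on the query. Thus at most $2Tk^2$ bits are read in each layer. Call a pair $(\ell,a)$ \emph{exposed} once the projections have read more than $k/32$ bits of $h_{\ell,a}$. At all times, the number of exposed addresses in a layer is at most
\begin{equation}\label{eqn: exposed}
64Tk\leq kM/2=|\mathbb{A}|/2.
\end{equation}

For the analysis we reveal additional bits and maintain a \emph{frontier} $\lambda\in\{1,\ldots,L+1\}$, initially equal to $1$. After each projection, if $\lambda\leq L$, we reveal all of $c^\star_\lambda$ and increase $\lambda$ by one. We repeat this step as long as $\lambda\leq L$ and $(\lambda,a^\star_\lambda)$ is exposed. The \emph{history} consists of all bits read or revealed so far.

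Between projections, if $\lambda\leq L$, the following properties hold.
\begin{enumerate}
\item The history determines $c_1^\star,\ldots,c^\star_{\lambda-1}$, and hence $a^\star_\lambda$.
\item The history contains at most $k/32$ bits of $c^\star_\lambda=h_{\lambda,a^\star_\lambda}$.
\end{enumerate}

The position of every bit in the history is determined by the values of earlier bits. Conditioning on a history therefore just fixes the values of certain bits. So the hidden codewords remain independent, and each is uniform among the codewords that agree with its known bits. By Lemma~\ref{lem: code}, $\phi(c_\lambda^\star)$ is uniform conditionally on the history and on all other hidden codewords.

Fix the history and those other codewords. By \eqref{eqn: address}, for $\ell>\lambda$ the address $a^\star_\ell$ equals $\phi_\ell(c^\star_\lambda)$ plus a function of $a^\star_{\lambda+1},\ldots,a^\star_{\ell-1}$. Likewise, $\chi(c^\star)$ equals $\phi_0(c_\lambda^\star)$ plus a function of $a^\star_{\lambda+1},\ldots,a^\star_L$. Therefore, given any history with $\lambda\leq L$,
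\begin{equation}\label{eqn: fresh}
a^\star_{\lambda+1},\ldots,a^\star_L,\ \chi(c^\star)\text{ are independent and uniform.}
\end{equation}

The history determines the next query, and hence the pairs that will be exposed after it. By \eqref{eqn: exposed} and \eqref{eqn: fresh}, the frontier then advances by more than $r$ layers with conditional probability at most $2^{-r}$, for each integer $r\geq0$. Its expected advance per projection is thus at most $2$. After $T$ projections, Markov's inequality gives
\[
\Pr(\lambda=L+1)\leq\frac{2T}{L}=\frac14.
\]
The output is determined by the final history. If $\lambda\leq L$, it equals $\chi(c^\star)$ with conditional probability at most $\frac12$, by \eqref{eqn: fresh}. The overall success probability is therefore at most $\frac14+\frac34\cdot\frac12=\frac58$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bental2001}
A.~Ben-Tal and A.~Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol.~26, no.~2, 2001.

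\bibitem{odonoghue2016}
B.~O'Donoghue, E.~Chu, N.~Parikh, and S.~Boyd, ``Conic optimization via operator splitting and homogeneous self-dual embedding,'' \emph{J. Optim. Theory Appl.}, vol.~169, no.~3, 2016.

\bibitem{banjac2019}
G.~Banjac, P.~Goulart, B.~Stellato, and S.~Boyd, ``Infeasibility detection in the alternating direction method of multipliers for convex optimization,'' \emph{J. Optim. Theory Appl.}, vol.~183, no.~2, 2019.

\bibitem{liu2019}
Y.~Liu, E.~K. Ryu, and W.~Yin, ``A new use of Douglas--Rachford splitting for identifying infeasible, unbounded, and pathological conic programs,'' \emph{Math. Program.}, vol.~177, 2019.

\bibitem{yu2021}
Y.~Yu and U.~Topcu, ``Proportional-integral projected gradient method for infeasibility detection in conic optimization,'' arXiv:2109.02756, 2021.

\bibitem{dong2022}
S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2022.

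\bibitem{bauschke2017}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{lovasz2007}
L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol.~30, no.~3, 2007.

\bibitem{applegate2024}
D.~Applegate, M.~D\'iaz, H.~Lu, and M.~Lubin, ``Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming,'' \emph{SIAM J. Optim.}, vol.~34, no.~1, 2024.

\bibitem{jiang2023}
T.~Jiang, W.~M. Moursi, and S.~A. Vavasis, ``Range of the displacement operator of PDHG with applications to quadratic and conic programming,'' arXiv:2309.15009, 2023.

\bibitem{park2023}
J.~Park and E.~K. Ryu, ``Accelerated infeasibility detection of constrained optimization and fixed-point iterations,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2023.

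\bibitem{yu2021conic}
Y.~Yu, P.~Elango, U.~Topcu, and B.~A\c{c}{\i}kme\c{s}e, ``Proportional-integral projected gradient method for conic optimization,'' arXiv:2108.10260, 2021.

\bibitem{chambolle2011}
A.~Chambolle and T.~Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, no.~1, 2011.

\bibitem{nemirovsky1992}
A.~S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol.~8, no.~2, 1992.

\bibitem{ouyang2021}
Y.~Ouyang and Y.~Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol.~185, 2021.

\bibitem{karmarkar2025}
I.~Karmarkar, L.~O'Carroll, and A.~Sidford, ``Solving zero-sum games with fewer matrix-vector products,'' arXiv:2509.04426, 2025.

\bibitem{woodworth2016}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016.

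\bibitem{coey2020}
C.~Coey, M.~Lubin, and J.~P. Vielma, ``Outer approximation with conic certificates for mixed-integer convex problems,'' \emph{Math. Program. Comput.}, vol.~12, 2020.

\bibitem{dudley1974}
R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, no.~3, 1974.

\bibitem{rote1992}
G.~Rote, ``The convergence rate of the sandwich algorithm for approximating convex functions,'' \emph{Computing}, vol.~48, 1992.

\bibitem{combettes2000}
P.~L. Combettes, ``Strong convergence of block-iterative outer approximation methods for convex optimization,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~2, 2000.

\bibitem{blackwell1956}
D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, no.~1, 1956.

\bibitem{bertsimas2004}
D.~Bertsimas and S.~Vempala, ``Solving convex programs by random walks,'' \emph{J. ACM}, vol.~51, no.~4, 2004.

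\bibitem{nisan1993}
N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol.~22, no.~1, 1993.

\bibitem{chen2007}
H.~Chen, R.~Cramer, S.~Goldwasser, R.~de~Haan, and V.~Vaikuntanathan, ``Secure computation from random error correcting codes,'' in \emph{Proc. EUROCRYPT}, 2007.

\end{thebibliography}
\end{document}
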